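# How the weight exponent governs weighted ℓ₁-minimization for geometrically decaying Legendre chaos expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Hampton and Doostan recover polynomial chaos coefficients by $\ell_1$-minimization with weights $a_\alpha^{-p}$, where $a_\alpha$ is an *a priori* bound on the coefficients, and they leave the best choice of $p$ open. We study the worst-case error of this method for Legendre expansions with geometrically decaying bounds, using $N$ exact values at uniform random points in a fixed dimension $d$. The total degree of the basis lies between a large multiple of $N^{1/d}$ and $N^2$. For $0<p\le1$ and large $N$, the error is $\exp(-\Theta(pN^{1/d}))$ with any prescribed probability below one, with constants independent of $p$. The lower bound holds for every residual tolerance. No algorithm improves on $p=1$ by more than a factor polynomial in $N$. For $d=1$, zero tolerance and a degree growing faster than $N$, we find the exact exponential rate for every $p>0$. It is maximal only at $p=1$, and for each $p>1$ the method diverges when the decay is slow enough.

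**Keywords:** Polynomial chaos; Weighted $\ell_1$-minimization; Lower bounds; Optimal recovery; Uncertainty quantification

## 1. Introduction

Each evaluation of a quantity of interest in an uncertain system may require an expensive simulation. Analysis of the model, on the other hand, often predicts how quickly the polynomial chaos (PC) coefficients of that quantity decay. It is therefore useful to know how many simulations such a prediction can replace.

Let $\Psi$ be the matrix of $P$ basis polynomials evaluated at $N$ random inputs, and let $u$ hold the computed outputs. Building on compressive sampling [2, 3], Peng, Hampton and Doostan [1] approximate the coefficients by solving

$$
\mathcal P^{(W)}_{1,\epsilon}:\qquad \min_{c}\ \|Wc\|_1\quad\text{subject to}\quad\|\Psi c-u\|_2\le\epsilon .
$$

The matrix $W$ is diagonal, with entries $w_\alpha=(a_\alpha+\epsilon_w)^{-p}$. Here $a_\alpha$ is the anticipated size of a coefficient, $\epsilon_w$ is a damping parameter, and $p$ expresses confidence in the prediction. They take $p=1$ and note that an optimal choice requires further analysis [1, Remark 3.1]. They also note that their theory does not decide whether the weights improve the accuracy [1, Remark 3.2].

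Much of the later theory uses weights tied to the sup norms of the basis [4, 5]. For analytic functions and uniform samples, it gives errors $\exp(-\kappa N^{1/(2d)})$, up to logarithms in the exponent, robustly and without knowledge of the decay [6]. In one dimension, Adcock [7] obtains a corresponding result for scattered data and observes no consistent gain from faster algebraic weights. For equispaced points, convergence faster than root-exponential entails ill-conditioning [8, 9].

In this work we determine the effect of $p$ when $d$ is fixed and $a_\alpha$ decays geometrically. The results concern worst-case errors for exact data, with the degree of the basis in the ranges given in the abstract.

* In every dimension, undamped weights give the error $\exp(-\Theta(pN^{1/d}))$ for $0<p\le1$ and large $N$. Tuning $\epsilon$ does not improve this order, and $p=1$ is within a factor $P+1$ of the best algorithm.
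* With $p=0$, or with any fixed damping $\epsilon_w>0$, the error is at least $\exp(-CN^{1/(2d)}\sqrt{\log N})$.
* For $d=1$ and $\epsilon=\epsilon_w=0$, the error is almost surely $\exp(-\Gamma(p)N+o(N))$, with an explicit $\Gamma$ whose unique maximizer is $p=1$.

The first two statements hold with any prescribed probability below one.

The one-dimensional analysis uses Blaschke products, whose role in optimal recovery is classical [11], and the minimax value $\Gamma(1)$ is essentially a consequence of that theory. Potential theory has also been applied to kernel interpolation [12, 13], and Runge's phenomenon for minimum-norm interpolation is studied in [14]. Our contribution is the dependence on $p$ for the nonlinear $\ell_1$ method, whose solution has no explicit formula.

Section 2 states the problem. Section 3 gives the lower and upper bounds in any dimension, and Section 4 computes the exact rates for one random input.

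## 2. Problem Statement and Solution Approach

### 2.1. Polynomial chaos expansion

Let $\psi_\alpha$, $|\alpha|\le q$, be the $P$ Legendre polynomials of total degree at most $q$, orthonormal for the uniform probability measure on $[-1,1]^d$. The samples $\xi^{(1)},\dots,\xi^{(N)}$ are drawn independently from this measure. Throughout,

$$
N\ge2,\qquad n=N^{1/d},\qquad q\le N^2 .
$$

We identify $h\in\mathbb R^P$ with the polynomial $\sum h_\alpha\psi_\alpha$, so that $\|h\|_2$ is its root mean square. The parts of $h$ with $|\alpha|\le k$, with $|\alpha|>k$ and with $\alpha\in S$ are denoted by $h_{\le k}$, $h_{>k}$ and $h_S$. A function is *null* if it vanishes at all samples.

### 2.2. A priori information and worst-case error

We assume that the coefficients belong to $\mathcal A=\{c\in\mathbb R^P:|c_\alpha|\le a_\alpha\text{ for all }\alpha\}$, where

$$
e^{-r_2|\alpha|}\le a_\alpha\le e^{-r_1|\alpha|},\qquad 0<r_1\le r_2. \tag{1}
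$$

The bound $a_\alpha=\frac{|\alpha|!}{\alpha!}e^{-\sum_k g_k\alpha_k}$ of [15], used for the elliptic problem in [1], satisfies (1) whenever $\sum_ke^{-g_k}<1$. This follows from the multinomial theorem.

Unless stated otherwise, $w_\alpha=a_\alpha^{-p}$. Let $R_N(p)$ be the supremum of $\|\hat c-c\|_2$ over $c\in\mathcal A$ and over all solutions $\hat c$ of $\mathcal P^{(W)}_{1,0}$ with $u=\Psi c$. We compare it with

$$
R_N^*=\inf_\Delta\ \sup_{c\in\mathcal A}\|\Delta(\Psi c)-c\|_2 ,
$$

where $\Delta$ is any reconstruction map, possibly depending on the samples and on $a$.

Positive constants $C$ and $\kappa$ may change from line to line. In Sections 2 and 3 they depend only on $d,r_1,r_2$ and a failure probability $\eta$. We write $X\lesssim Y$ for $X\le N^CY$.

### 2.3. Elementary estimates

For $t\ge0$ define

$$
\|h\|_{(t)}=\sum_\alpha e^{t|\alpha|}|h_\alpha|,\qquad
M_t(h)=\max_{\theta\in\mathbb R^d}\big|h(\cos(\theta_1+it),\dots,\cos(\theta_d+it))\big| .
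$$

Thus $M_0$ is the sup norm on the cube. For polynomials of degree at most $q$, uniformly in $t$,

$$
M_t(h)\lesssim\|h\|_{(t)}\lesssim M_t(h),\qquad \|h\|_2\le\|h\|_1\lesssim\|h\|_2. \tag{2}
$$

The first inequality follows from $M_t(\psi_\alpha)\le(2q+1)^{d/2}e^{t|\alpha|}$. For the second, Cauchy's estimate bounds the coefficient of the Chebyshev polynomial $T_\beta$ in $h$ by $2^de^{-t|\beta|}M_t(h)$. The inner product of $T_\beta$ and $\psi_\alpha$ has modulus at most one and vanishes if $|\beta|<|\alpha|$. Hence $|h_\alpha|\le2^dPe^{-t|\alpha|}M_t(h)$.

Next, let $c$ be feasible for $\mathcal P^{(W)}_{1,\epsilon}$ and let $\hat c=c+h$ be a solution. The triangle inequality applied to $\|W\hat c\|_1\le\|Wc\|_1$ gives, for every index set $S$,

$$
\|Wh\|_1\le2\|Wh_S\|_1+2\|Wc_{S^c}\|_1. \tag{3}
$$

## 3. Weighted ℓ₁-minimization in any dimension

### 3.1. Setting p = 1

We begin with a version of the standard argument for interpolatory algorithms [16].

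**Theorem 3.1.** *For any sample points, $R_N^*\le R_N(1)\le(P+1)R_N^*$.*

*Proof.* The first inequality is immediate. If $c\in\mathcal A$, then $\|W\hat c\|_1\le\|Wc\|_1\le P$, so $|\hat c_\alpha|\le Pa_\alpha$. Thus $h=(\hat c-c)/(P+1)$ is null and belongs to $\mathcal A$. Since $h$ and $-h$ produce the same data, $R_N^*\ge\|h\|_2$. ∎

### 3.2. Lower bounds

Polynomials that are small on a grid and large near an endpoint underlie the results of [8, 9, 10]. We need one that vanishes exactly at random points of the cube and is concentrated at a corner.

**Lemma 3.1.** *Let $0<\eta<1$ and $q\ge Cn$. With probability at least $1-\eta$, there is a null $h\in\mathbb R^P$ such that $h(1,\dots,1)=1$ and*

$$
\|h\|_{(t)}\lesssim e^{Ct^2n}\qquad\text{for all }t\ge0 .
$$

*Proof.* Put $y_k=1-x_k$ and $\phi_k=2\arctan y_k$, so that $e^{i\phi_k}=(1+iy_k)/(1-iy_k)$. The images of the samples have density at most $(5\pi/2)^d<8^d$ relative to the uniform probability measure on the torus. We may therefore generate them by rejection from independent uniform points $z_1,z_2,\dots$ of the torus, using $8^dN$ draws on average. With probability at least $1-\eta/2$, the first $J=\lceil2\cdot8^dN/\eta\rceil$ draws suffice.

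Consider the real trigonometric polynomials of degree at most $L$ in each variable. Choose $L\le Cn$ so that their dimension $D=(2L+1)^d$ is at least $4J/\eta$. Let $K_z$ be the reproducing kernel at $z$, so that $\|K_z\|^2=D$. Let $\Pi$ be the orthogonal projection onto the span of $K_{z_1},\dots,K_{z_J}$. By translation invariance,

$$
\mathbb E\|\Pi K_0\|^2=\mathbb E\int\|\Pi K_z\|^2\,dz=\mathbb E\operatorname{rank}\Pi\le J .
$$

Hence $\|\Pi K_0\|^2\le D/2$ with probability at least $1-\eta/2$. In that case

$$
T=\frac{K_0-\Pi K_0}{D-\|\Pi K_0\|^2}
$$

vanishes at $z_1,\dots,z_J$ and satisfies $T(0)=1$ and $\|T\|^2\le2/D$. Its Fourier coefficients therefore obey $\sum_m|\hat T_m|\le\sqrt2$. Define

$$
\begin{aligned}
h(x)&=T(\phi)\prod_k(1+y_k^2)^L\Big(\frac{1+x_k}2\Big)^{4L}\\
&=\sum_m\hat T_m\prod_k(1+iy_k)^{L+m_k}(1-iy_k)^{L-m_k}\Big(\frac{1+x_k}2\Big)^{4L}.
\end{aligned}
$$

This is a real null polynomial of degree at most $6dL\le q$, and $h(1,\dots,1)=1$.

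If $x_k=\cos(\theta+it)$ and $v=|1-x_k|$, then $|1+x_k|=2\cosh t-v$. Moreover,

$$
(1+v)^2(\cosh t-v/2)^4\le e^{2v}e^{4(\cosh t-1-v/2)}=e^{4(\cosh t-1)} .
$$

It follows that $M_t(h)\le\sqrt2\,e^{4dL(\cosh t-1)}$. By (2), this proves the claim for $t\le1$. For $t>1$ we use $\|h\|_{(t)}\le e^{6dLt}\|h\|_{(0)}$. ∎

The low-degree and high-degree parts of $h$ produce opposite data. Unless the weights grow quickly, the minimization prefers the high-degree part.

**Theorem 3.2.** *Let $q\ge Cn$. With probability at least $1-\eta$, the following holds for all $0\le t\le r_2$, all $\Omega\ge N$ and all weights satisfying $1\le w_\alpha\le\Omega e^{t|\alpha|}$. There is $c\in\mathcal A$ such that, for $u=\Psi c$ and every $\epsilon\ge0$, every solution of $\mathcal P^{(W)}_{1,\epsilon}$ obeys*

$$
\|\hat c-c\|_2\ge\Omega^{-C}\exp\!\Big(-C\big(tn+\sqrt{n\log\Omega}\,\big)\Big).
$$

*Proof.* Take $h$ from Lemma 3.1. By (2), $\|Wh\|_1\ge\|h\|_1\ge N^{-C}$. Put $s=t+\sqrt{(\log\Omega)/n}$ and $k=\lceil C'sn\rceil$. Since $t+s\le2s$,

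$$
\|Wh_{>k}\|_1\le\Omega e^{-sk}\|h\|_{(t+s)}\lesssim\Omega\, e^{-(C'-4C)s^2n}.
$$

As $s^2n\ge\log\Omega$, a sufficiently large constant $C'$ gives $\|Wh_{>k}\|_1\le\frac13\|Wh\|_1$.

Set $c=\lambda h_{\le k}$ with $\lambda=e^{-r_2k}/\|h\|_1$. Then $c\in\mathcal A$ by (1), and $\|Wc\|_1\ge\frac23e^{-r_2k}$. The vector $-\lambda h_{>k}$ has the same data as $c$, so it is feasible for every $\epsilon$. Consequently $\|W\hat c\|_1\le\frac12\|Wc\|_1$, and

$$
\tfrac13e^{-r_2k}\le\|W(c-\hat c)_{\le k}\|_1\le\Omega e^{tk}\sqrt P\,\|c-\hat c\|_2 .
$$

Substituting the value of $k$ and using $t\le r_2$ completes the proof. ∎

**Remark 3.1 (Tolerance and damping).** One vector $c$ serves for all $\epsilon$, so the bound also covers cross-validation. For $p\le1$, the damped weights of [1], normalized by $w_0=1$, lie in $[1,1+1/\epsilon_w]$. Taking $t=0$, any fixed $\epsilon_w>0$ gives an error of at least $\exp(-C\sqrt{n\log N})$ for large $N$. The same holds for unit weights and for $w_\alpha=M_0(\psi_\alpha)$. An error $e^{-\kappa n}$ requires $\epsilon_w$ to be exponentially small in $n$.

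### 3.3. Theoretical recovery

The matching upper bound rests on a multivariate, random version of the inequality of Coppersmith and Rivlin [10]. We use two known facts.

* **Remez inequality** [19]. If $Q\subset\mathbb R^d$ is a convex body, $S\subset Q$ has positive volume, and $g$ is a real polynomial of degree at most $l$, then $\sup_Q|g|\le(4d|Q|/|S|)^l\sup_S|g|$.
* **Net theorem** [17, 18]. Let $V$ be a $v$-dimensional space of real polynomials, and let $0<\rho,\delta\le\frac12$. Draw at least $C_0\rho^{-1}(v\log\frac1\rho+\log\frac1\delta)$ independent points from any distribution, where $C_0$ is an absolute constant. With probability at least $1-\delta$, they meet every set $\{g>0\}$, $g\in V$, of probability at least $\rho$.

**Lemma 3.2.** *There is $C_1=C_1(d)$ such that the following holds with probability at least $1-1/N$. For all integers $m$ with $\sqrt{n\log N}\le m\le n/C_1$ and all real polynomials $f$ of degree at most $m$,*

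$$
M_0(f)\le e^{C_1m^2/n}\max_i|f(\xi^{(i)})| .
$$

*Proof.* Write $x_k=\cos\theta_k$. The samples then have density $\prod_k\frac12\sin\theta_k$ on $[0,\pi]^d$. Let $A=18ed$, let $K$ be a large constant depending on $d$, and take $C_1\ge K$. Given $m$, divide $[0,\pi]^d$ into cubes of side $\lambda=\pi/\lfloor n/(Km)\rfloor$, and put $l=\lceil Am\lambda\rceil$. Then

$$
\pi Km/n\le\lambda\le2\pi Km/n,\qquad \log N\le l\le2Am\lambda\le4\pi AKm^2/n. \tag{4}
$$

Each cube $Q$ has probability at least $\sin^{2d}(\lambda/2)\ge(\lambda/\pi)^{2d}$. Its expected number of samples is therefore at least $(n\lambda^2/\pi^2)^d\ge(Kl/(2\pi A))^d$.

Removing a layer of width $\lambda/(8d)$ along each face of $Q$ removes at most a quarter of its volume. On the remainder, concavity of the sine shows that the density is at least $(8d)^{-d}$ times its maximum over $Q$. Thus every subset containing half the volume of $Q$ has conditional probability at least $\rho=\frac14(8d)^{-d}$.

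Apply Chernoff's bound to the number of samples in $Q$. Conditionally on that number, apply the net theorem to the polynomials in $\theta$ of degree at most $2l$, with $v\le(3l)^d$ and $\delta=N^{-4}$. For large $K$, we obtain the following except with probability $2N^{-4}$: every set $\{\theta\in Q:g^2>\tau\}$ with $\deg g\le l$ and volume at least $|Q|/2$ contains a sample. There are at most $N^2$ pairs $(m,Q)$, so this holds for all of them with probability at least $1-1/N$.

Now normalize $M_0(f)=1$ and let $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$. Choose a cube $Q$ and $\theta^*\in Q$ with $|F(\theta^*)|=1$. Let $g$ be the Taylor polynomial of $F$ at $\theta^*$ of degree $l-1$. For $\theta\in Q$, the function $s\mapsto F(\theta^*+s(\theta-\theta^*))$ is bounded by one and has frequencies at most $m\lambda$. Bernstein's inequality gives

$$
|F-g|\le(m\lambda)^l/l!\le(e/A)^l=(18d)^{-l}\quad\text{on }Q .
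$$

By the Remez inequality, $|g|>(9d)^{-l}$ on at least half of $Q$. At some sample we therefore have $|F|\ge\frac12(9d)^{-l}$, and (4) yields the claim. ∎

**Theorem 3.3.** *With probability at least $1-1/N$, the following holds for all $p$ with $C\sqrt{(\log N)/n}\le p\le1$. If $c\in\mathcal A$ and $\|\Psi c-u\|_2\le\epsilon$, then every solution of $\mathcal P^{(W)}_{1,\epsilon}$ with $w_\alpha=a_\alpha^{-p}$ obeys*

$$
\|\hat c-c\|_2\le e^{-\kappa pn}+e^{Cp^2n}\epsilon .
$$

*Proof.* Put

$$
t=pr_1,\qquad \sigma=\min(1,r_1/2)/C_1,\qquad m=\lfloor\sigma pn\rfloor,\qquad \Lambda=e^{tm/4}.
$$

Take the constant in the condition on $p$ large. Then $m\ge\sigma pn/2$, Lemma 3.2 applies to $m$, and $\Lambda$ exceeds any prescribed power of $N$. Also, $e^{C_1m^2/n}\le\Lambda^2$.

Let $h=\hat c-c$. We have $|h(\xi^{(i)})|\le2\epsilon$, and $\|h_{>m}\|_1\le\Lambda^{-4}\|Wh\|_1$ because $w_\alpha\ge e^{t|\alpha|}$. Applying Lemma 3.2 to $h_{\le m}$ and using (2),

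$$
\|h\|_1\le N^C\big(\Lambda^2\epsilon+\Lambda^{-2}\|Wh\|_1\big)\le\tfrac14\big(\Lambda^3\epsilon+\Lambda^{-1}\|Wh\|_1\big). \tag{5}
$$

Let $S=\{\alpha:w_\alpha\le\Lambda\}$. Then $\|Wh_S\|_1\le\frac14(\Lambda^4\epsilon+\|Wh\|_1)$. Outside $S$ we have $w_\alpha|c_\alpha|\le a_\alpha^{1-p}\le\Lambda^{1-1/p}$. Inequality (3) now gives

$$
\|Wh\|_1\le\Lambda^4\epsilon+4P\Lambda^{1-1/p}.
$$

Inserting this in (5) and using $P\le\Lambda^{1/2}$, we obtain $\|h\|_2\le\Lambda^3\epsilon+\Lambda^{-1/(2p)}$. This is the stated bound. ∎

**Corollary 3.1.** *Let $Cn\le q\le N^2$. With probability at least $1-\eta-1/N$, we have $R_N^*\ge e^{-Cn}$ and*

$$
e^{-Cpn}\le R_N(p)\le e^{-\kappa pn}\qquad\text{for all }p\text{ with }C\sqrt{(\log N)/n}\le p\le1 .
$$

*Proof.* Combine Theorem 3.3 with Theorem 3.2 for $t=pr_2$ and $\Omega=N$. The bound on $R_N^*$ follows from Theorem 3.1 and the case $p=1$ of Theorem 3.2, since $\log N\le dn$. ∎

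**Remark 3.2 (Truncation and noise).** An infinite expansion obeying the same bounds is covered by Theorem 3.3 with $\epsilon=C\sqrt Ne^{-r_1q/2}$. The resulting term is negligible once $q\ge Cn$. Solver errors may be amplified by $e^{Cp^2n}$, so noisy data can favor a smaller $p$.

## 4. Exact rates for one random input

We now take $d=1$, $a_j=e^{-rj}$ and $\epsilon=0$, and we let $q/N\to\infty$ with $q\le N^2$. The samples $\xi_1,\dots,\xi_N$ are the first $N$ terms of one independent uniform sequence. We fix $p>0$ and put $t=pr$, so that $\|Wh\|_1=\|h\|_{(t)}$. Constants may now depend on all fixed parameters. The rates involve

$$
\gamma(t)=t-\sum_{k\ge1}\frac{\tanh2kt}{k(4k^2-1)},\qquad
\nu(t)=1-\sum_{k\ge1}\frac{2}{(4k^2-1)\cosh2kt}.
$$

Since $\sum_k2/(4k^2-1)=1$, we have $0<\nu(t)<1$.

### 4.1. The potential of the samples

Let $E_t=\{\cos(\theta+iy):|y|<t\}$. Let $\Phi$ map this ellipse conformally onto the unit disc, with $\Phi(0)=0$ and $\Phi'(0)>0$. Define

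$$
b(z,x)=\frac{\Phi(z)-\Phi(x)}{1-\Phi(x)\Phi(z)},\qquad B(z)=\prod_{i=1}^Nb(z,\xi_i),\qquad G(z)=-\frac12\int_{-1}^1\log|b(z,x)|\,dx .
$$

The Blaschke product $B$ is real on the real axis and has modulus one on $\partial E_t$. The map $\Phi$ continues analytically across the boundary. Hence there is $s_0>0$ such that every $b(\cdot,x)$, $x\in[-1,1]$, is analytic on $\overline E_{t+s_0}$ and vanishes there only at $x$.

Almost surely the empirical measures converge weakly, and so

$$
-N^{-1}\log|B|\to G\quad\text{uniformly on compact subsets of }\overline E_{t+s_0}\setminus[-1,1]. \tag{6}
$$

Write $G(\theta,y)$ for $G(\cos(\theta+iy))$. To compute it, start from the expansion, valid for $y>0$,

$$
-\log|\cos(\theta+iy)-x|=\log2-y+\sum_{j\ge1}\frac2je^{-jy}\cos(j\theta)\,T_j(x).
$$

We obtain the Green function $-\log|b|$ by subtracting the multiples of the harmonic polynomials $\cos j\theta\cosh jy$ that make this expression vanish at $y=t$. The mean of $T_{2k}$ over $[-1,1]$ is $-1/(4k^2-1)$, and the odd terms have mean zero. Hence

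$$
G(\theta,y)=t-y-\sum_{k\ge1}\frac{\cos2k\theta\,\sinh2k(t-y)}{k(4k^2-1)\cosh2kt},\qquad0\le y\le t. \tag{7}
$$

In particular, $G(\theta,y)\ge G(0,y)$ in this range, and $G(0,0)=\gamma(t)$. As $G$ is smooth near $\partial E_t$, we have for small $s$ of either sign

$$
G(\theta,t+s)=-s\,\nu_\theta+O(s^2),\qquad \nu_\theta=1-\sum_{k\ge1}\frac{2\cos2k\theta}{(4k^2-1)\cosh2kt}. \tag{8}
$$

Note that $\nu(t)=\nu_0\le\nu_\theta\le2$.

**Lemma 4.1.** *The following hold almost surely. In (i) and (ii), $h$ is any null function analytic on $\overline E_t$, and the estimates are uniform in $h$.*

*(i) We have $|h/B|\le M_t(h)$ on $E_t$. For fixed $0\le y<t$, $M_y(h)\le M_t(h)e^{-NG(0,y)+o(N)}$.*

*(ii) For every compact $\mathcal K\subset E_t$ and $\eta>0$ there is $\delta>0$ with the following property for large $N$. If $M_t(h)\le m$ and $|h/B|\ge me^{-\delta N}$ at some point of $\mathcal K$, then $M_0(h)\ge me^{-(\gamma(t)+\eta)N}$.*

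*(iii) Fix $0<y<y'$. Let $F=F_N$ be analytic on $\overline E_{y'}$ and real on the real axis, with $M_{y'}(F)\le e^{O(N)}$. For large $N$, some $\tilde F\in\mathbb R^P$ agrees with $F$ at the samples and satisfies $M_y(F-\tilde F)\le e^{-(y'-y)q/2}$.*

*Proof.* (i) The first claim is the maximum principle. For $y>0$, the second follows from (6) and (7). For $y=0$, use $M_0\le M_y$ and let $y\downarrow0$.

(ii) Take $m=1$ and let $I=[\cosh(y/2),\cosh y]$. Choose $y>0$ so small that $\max_IG<(\gamma(t)+\eta)(1-y/t)$. The harmonic measure of $I$ in $E_t\setminus I$, extended by one on $I$, is at least some $\omega>0$ on $\mathcal K$. The two-constants theorem gives $\max_I|h/B|\ge e^{-\delta N/\omega}$. By (6) and the three-lines theorem,

$$
\exp\!\big(-N(\max_IG+\delta/\omega+o(1))\big)\le M_y(h)\le M_0(h)^{1-y/t}.
$$

The claim follows for small $\delta$.

(iii) For every $x\in[-1,1]$ we have $\mathbb E|x-\xi_1|^{-1/2}\le2$. By Markov's inequality, $\min_i\prod_{j\ne i}|\xi_i-\xi_j|\ge16^{-N}$ except with probability $N2^{-N}$. Almost surely this holds for all large $N$, and the Lagrange basis polynomials of the samples are then $e^{O(N)}$ on $\overline E_y$.

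Truncate the Chebyshev series of $F$ at degree $q$. The remainder is at most $e^{O(N)-(y'-y)q}$ on $\overline E_y$. Add the Lagrange interpolant of this remainder to the truncated series. Since $q/N\to\infty$, the result has the required properties. ∎

### 4.2. Case I: Exponents p ≤ 1

**Theorem 4.1.** *In the setting of this section, for $0<p\le1$, almost surely $R_N(p)=e^{-\Gamma(p)N+o(N)}$, where*

$$
\Gamma(p)=\gamma(pr)+(1-p)\,r\,\nu(pr).
$$

*Proof.* Write $\gamma=\gamma(t)$ and $\nu=\nu(t)$, and fix $0<\eta<\nu$.

*Upper bound.* Let $c\in\mathcal A$, $h=\hat c-c$ and $k=\lfloor(\nu-\eta)N\rfloor$. By (2) and Lemma 4.1(i), for fixed $0<s<t$,

$$
\|h_{\le k}\|_{(t)}\le e^{sk}\|h\|_{(t-s)}\le e^{sk-NG(0,t-s)+o(N)}\|h\|_{(t)} .
$$

By (8), the exponent is at most $N(-s\eta+O(s^2)+o(1))$. For small $s$ and large $N$, the factor is therefore at most $\frac14$. Inequality (3) then gives

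$$
\|h\|_{(t)}\le4\|c_{>k}\|_{(t)}\le4Pe^{-(r-t)k}.
$$

Lemma 4.1(i) with $y=0$ yields $\|h\|_2\le e^{-\gamma N-(r-t)k+o(N)}$.

*Lower bound.* We modify $B$ so that its boundary modulus peaks at $\theta=0$, where $\nu_\theta$ is smallest. Choose $\theta_0\in(0,\pi)$ with $\nu_\theta\le\nu+\eta$ for $|\theta|\le\theta_0$. Put

$$
K=\frac{2}{1-\cos\theta_0},\qquad z_0=\cosh t-\frac\eta K\in E_t .
$$

Let $\delta$ be given by Lemma 4.1(ii) for $\mathcal K=\{z_0\}$ and $\eta$. For $0<s<\min(s_0,\delta/\eta)$, define the null function

$$
F(z)=B(z)\exp\big(KsN(z-\cosh t)\big).
$$

Then $M_t(F)\le1$ and $(F/B)(z_0)=e^{-s\eta N}$. On $\partial E_{t+s}$, (6) and (8) give

$$
N^{-1}\log|F|\le s\big[\nu_\theta-K(1-\cos\theta)\big]+O(s^2)+o(1).
$$

The bracket is at most $\nu+\eta$ for every $\theta$. We may thus fix $s$ so small that $M_{t+s}(F)\le e^{s(\nu+2\eta)N}$ for large $N$.

Let $h=\tilde F$ be the null polynomial from Lemma 4.1(iii), with $y=t+s$ and $y'=t+s_0$. Put $k=\lceil(\nu+5\eta)N\rceil$ and $c=h_{\le k}$. The vector $-h_{>k}$ has the same data as $c$, so every solution for these data satisfies

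$$
\|\hat c\|_{(t)}\le\|h_{>k}\|_{(t)}\le e^{-sk}\|h\|_{(t+s)}\lesssim e^{-3s\eta N}.
$$

Therefore $c-\hat c=F+H$, where $H=(h-F)-(h_{>k}+\hat c)$ is null and $M_t(H)\lesssim e^{-3s\eta N}$. By Lemma 4.1(i), for large $N$,

$$
M_t(c-\hat c)\le2,\qquad \Big|\frac{c-\hat c}{B}(z_0)\Big|\ge\tfrac12e^{-s\eta N}\ge2e^{-\delta N}.
$$

Lemma 4.1(ii) and (2) now give $\|c-\hat c\|_2\ge e^{-(\gamma+\eta)N-o(N)}$.

Finally, $|c_j|\lesssim e^{-tj}$ and $c$ has degree at most $k$, so $N^{-C}e^{-(r-t)k}c\in\mathcal A$. Solutions scale with the data, and hence

$$
R_N(p)\ge e^{-(\gamma+\eta)N-(r-t)k-o(N)}.
$$

Letting $\eta\downarrow0$ in both bounds proves the theorem. ∎

### 4.3. Case II: Exponents p > 1

This case also describes the use of exponent one with an overestimated decay rate.

**Theorem 4.2.** *In the setting of this section, for $p>1$, almost surely $R_N(p)=e^{-\Gamma(p)N+o(N)}$, where*

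$$
\Gamma(p)=\gamma(pr)-\mu,\qquad \mu=\max_\theta G(\theta,r),
$$

*and $G$ is given by (7) with $t=pr$.*

*Proof.* Write $\gamma=\gamma(t)$.

*Upper bound.* For $c\in\mathcal A$ we have $M_r(c)\lesssim1$. The function

$$
F(z)=B(z)\sum_i\frac{c(\xi_i)}{B'(\xi_i)(z-\xi_i)}
$$

is analytic on $\overline E_{t+s_0}$ and agrees with $c$ at the samples. By the residue theorem,

$$
\frac{B(z)}{2\pi i}\oint_{\partial E_r}\frac{c(\zeta)\,d\zeta}{B(\zeta)(\zeta-z)}=
\begin{cases}c(z)-F(z),&z\in E_r,\\-F(z),&z\in\overline E_{t+s_0}\setminus\overline E_r.\end{cases}
$$

On $\partial E_r$, (6) gives $|1/B|\le e^{\mu N+o(N)}$. Lemma 4.1(i) gives $M_0(B)\le e^{-\gamma N+o(N)}$. It follows that

$$
M_0(c-F)\le e^{(\mu-\gamma)N+o(N)},\qquad M_t(F)\le e^{\mu N+o(N)},\qquad M_{t+s_0}(F)\le e^{O(N)}.
$$

The polynomial $\tilde F$ from Lemma 4.1(iii), with $y=t$, is feasible. Minimality and (2) imply

$$
M_t(\hat c)\le e^{\mu N+o(N)}. \tag{9}
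$$

Applying Lemma 4.1(i) to the null function $\hat c-F$, we conclude that $M_0(\hat c-c)\le e^{(\mu-\gamma)N+o(N)}$.

*Lower bound.* Fix $\eta>0$, and take $\delta$ from Lemma 4.1(ii) with $\mathcal K=\overline E_{(r+t)/2}$. By continuity there is $z_0\in\mathcal K\setminus\overline E_r$ with $G(z_0)\ge\mu-\delta/3$. Put $g(z)=(z-z_0)(z-\bar z_0)$.

Let $c$ be the polynomial obtained from $1/g$ by Lemma 4.1(iii) with $y=r$. Then $N^{-C}c\in\mathcal A$, so (9) holds for the data of $c$. The polynomial $h=1-g\hat c$ is null and satisfies $h(z_0)=1$. For large $N$, (9) and (6) give

$$
M_t(h)\le e^{(\mu+\delta/3)N},\qquad|(h/B)(z_0)|\ge e^{(\mu-2\delta/3)N}.
$$

By Lemma 4.1(ii), $M_0(h)\ge e^{(\mu-\gamma-\eta)N}$. On $[-1,1]$ we have $c-\hat c=h/g+(c-1/g)$, and the last term is smaller than every exponential in $N$. Hence, by (2) and scaling, $R_N(p)\ge e^{(\mu-\gamma-\eta)N-o(N)}$. Let $\eta\downarrow0$. ∎

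### 4.4. Comparison of the exponents

**Corollary 4.1.** *In the setting of this section, almost surely $R_N^*=e^{-\gamma(r)N+o(N)}$. Moreover, $\Gamma(p)<\Gamma(1)=\gamma(r)$ for every positive $p\ne1$. For each $p>1$, $\Gamma(p)<0$ when $r$ is sufficiently small.*

*Proof.* The first claim follows from Theorems 3.1 and 4.1. The derivative

$$
\gamma'(t)=1-\sum_{k\ge1}\frac{2}{(4k^2-1)\cosh^22kt}
$$

is increasing and exceeds $\nu(t)$. For $t<r$ this gives $\gamma(r)>\gamma(t)+(r-t)\nu(t)$, which is the claim for $p<1$.

For $p>1$, the mean of (7) over $\theta$ shows that $\mu\ge t-r$. Thus

$$
\Gamma(p)\le r-\sum_{k\ge1}\frac{\tanh2kpr}{k(4k^2-1)}<\gamma(r).
$$

By dominated convergence, the middle expression divided by $r$ tends to $1-p$ as $r\downarrow0$. ∎

For $r=1$, summing the series gives the following rounded values.

| $p$ | $1/4$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| $\Gamma(p)$ | $0.26$ | $0.46$ | $0.63$ | $0.57$ |

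**Remark 4.1 (Ordering and magnitudes).** All positive exponents rank the basis functions in the same order. A correct ordering of the weights therefore ensures neither the optimal rate nor convergence of $\mathcal P^{(W)}_{1,0}$.

## 5. Conclusion

For geometric coefficient bounds, exact data and a fixed dimension, we showed that the number of digits guaranteed by undamped weighted $\ell_1$-minimization is of order $pN^{1/d}$ for $0<p\le1$. The choice $p=1$ made in [1] is optimal among all algorithms up to a polynomial factor, whereas fixed damping forfeits this rate. For one input and zero tolerance, we computed the exact rate and showed that every other exponent is exponentially worse.

The constants depend on $d$, so these asymptotic results do not predict the errors at the sample sizes and dimensions tested in [1]. Two questions remain open: whether $p=1$ is the only optimal exponent when $d\ge2$, and what the exact rate is when the tolerance is tuned.
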